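# Dimension-Free Comparison of Poisson, Poisson-Gaussian and Gaussian Noise, with Error Bounds for Compressed Sensing at Every Photon Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for photon-limited inverse problems are usually rederived for each signal model, or borrowed from Gaussian theory through approximations that deteriorate when counts are low and measurements are many. We prove exact comparison inequalities that hold for every sensing operator, signal model, count level and number of measurements. (1) If the mean counts lie in $[a,b]$, every estimator for white Gaussian noise of variance $b$ has a Poisson counterpart with the same bias and no larger variance at every signal. Every Poisson estimator has such a counterpart for Gaussian noise of variance $a$. (2) With read noise of variance $\sigma^2$, the first statement holds with $b+C\sigma^2\log^2(e+b/\sigma^2)$ in place of $b$. The squared logarithm is necessary for $\sigma\ge1$. (3) No variance-stabilized Gaussian model admits such a guarantee, but its absolute value does, at a sharp cost of a factor two in variance. As consequences, we bound the minimax error of flux-preserving compressed sensing on both sides for arbitrary signal classes. We also show that, for squared error, the Gaussian description of Poisson imaging has no smoothness threshold.

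## I. Introduction

Compressed sensing (CS) has a detailed theory under white Gaussian noise. An optical device, however, records independent measurements

$$y_i=X_i+\xi_i,\qquad X_i\sim\mathrm{Poisson}(\lambda_i),\quad \xi_i\sim\mathcal N(0,\sigma^2),\quad \boldsymbol\lambda=\boldsymbol\Phi\boldsymbol x. \tag{1}$$

Here $\boldsymbol x\in\mathbb R_+^m$ is the signal, $\boldsymbol\Phi\in\mathbb R_+^{N\times m}$ is the sensing matrix, and $\sigma$ is the known level of read noise. We ask how much of the Gaussian theory survives in this model.

Earlier work takes one of two routes. The first repeats the analysis for a given signal model, such as sparse or compressible vectors under Poisson noise [2]–[4]. The second applies a variance stabilization transform (VST) [5], [6] and treats the result as Gaussian. Garg, Bohra, Gurumoorthy and Rajwade [1] used a VST to obtain upper bounds for sparse recovery under (1). They note that the stabilized noise is Gaussian only in the limit of large counts, and they leave lower bounds open. Known bounds on the approximation error are of order $\lambda^{-1/2}$ per measurement [8], and they accumulate with $N$.

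We show that no approximation of the noise is needed. Let $\mathcal R$ denote the Bayes or minimax mean squared error for any estimand, over any set of signals with $a\le\lambda_i\le b$ for all $i$. Then

$$\mathcal R\big(\text{Gaussian noise of variance }a\big)\ \le\ \mathcal R\big(\text{model (1)}\big)\ \le\ \mathcal R\big(\text{Gaussian noise of variance }W_\sigma(b)\big), \tag{2}$$

where

$$W_0(b)=b,\qquad W_\sigma(b)=b+C_0\,\sigma^2\log^2(e+b/\sigma^2)$$

and $C_0$ is an absolute constant. There is no remainder term and no dependence on $N$. The counts may be far below one photon per measurement.

Our contributions are the following.

1. We prove (2) and show that both variances are optimal: exactly for Poisson noise, and up to the value of $C_0$ for $\sigma\ge1$ (Theorems 1 and 2).
2. We determine what a VST can guarantee uniformly over all estimation problems (Theorem 3).
3. We reduce the minimax error of the CS system of [1] to its Gaussian counterpart, for arbitrary signal classes (Theorem 4).
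4. We compare Poisson imaging with white noise in any dimension and at any positive smoothness (Theorem 5).

Section II contains preliminaries, Section III the main theorems, and Section IV their consequences. Section V discusses earlier work and open questions. Proofs are in Section VI. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

## II. Preliminaries

### A. Noise Models and Sensing Matrices

Write $\mathsf P_\sigma$ for the family of laws of one measurement in (1), indexed by $\lambda\ge0$. Thus $\mathsf P_0$ is the Poisson family. Write $\mathsf G_w$ for the family $\mathcal N(\lambda,w)$.

The flux-preserving matrix of [1], [2] is

$$\boldsymbol\Phi=\frac1{2N}\mathbf 1_{N\times m}+\frac1{2\sqrt N}\tilde{\boldsymbol\Phi},\qquad \tilde\Phi_{ij}=\pm N^{-1/2}. \tag{3}$$

Only Theorem 4 uses this form.

### B. Comparison of Noise Models

An *estimand* is a function of the signal with values in a separable Hilbert space. *Risk* always means mean squared error. All families in this paper are dominated. For bounded estimands, the minimax theorem therefore identifies the minimax risk with the supremum of the Bayes risks of finitely supported priors.

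Let $P$ and $Q$ be families indexed by an interval $J$. A *transfer* is a linear map $\mathcal T$ from bounded statistics of $Q$ to statistics of $P$ such that

$$E_{P_\lambda}\mathcal Tf=E_{Q_\lambda}f,\qquad E_{P_\lambda}(\mathcal Tf)^2\le E_{Q_\lambda}f^2\qquad\text{for all }\lambda\in J.$$

The map may not depend on $\lambda$. We write $P\succeq Q$ on $J$ if a transfer exists.

**Lemma 1.** *Suppose $P_i\succeq Q_i$ on $J_i$ for $i=1,\dots,N$. For every Hilbert-valued statistic $f$ of $\bigotimes_iQ_i$ there is a statistic $\tilde f$ of $\bigotimes_iP_i$ such that*

$$E_{\boldsymbol\lambda}\tilde f=E_{\boldsymbol\lambda}f,\qquad E_{\boldsymbol\lambda}\|\tilde f\|^2\le E_{\boldsymbol\lambda}\|f\|^2$$

*at every $\boldsymbol\lambda\in\prod_iJ_i$ where $E_{\boldsymbol\lambda}\|f\|^2<\infty$. Hence $\tilde f$ has no larger risk than $f$ at any signal, and all Bayes and minimax risks are ordered.*

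Our negative results use only the next lemma. They therefore rule out the risk comparison itself, even for $N=1$.

**Lemma 2.** *Let $P$ be $\mathsf P_\sigma$ or $\mathsf G_w$. Suppose that, for one measurement, every finitely supported prior on $J$ and every real estimand, the Bayes risk under $P$ is at most that under $Q$. Let $\lambda\in J$ be positive, and suppose $Q_\lambda$ dominates $Q$. Then for every complex $f\in L^2(Q_\lambda)$ there is $\tilde f\in L^2(P_\lambda)$ with no larger norm and the same expectation throughout $J$.*

Both lemmas are variants of known properties of the "less noisy" order of information theory [14]–[16].

### C. Two Parseval Identities

For an entire function $F$ and $w\ge0$, put

$$\|F\|_{\lambda,w}^2=\sum_{k\ge0}\frac{w^k}{k!}|F^{(k)}(\lambda)|^2.$$

The binomial theorem gives

$$\|F\|_{\lambda,w+\tau}^2=\sum_{k\ge0}\frac{\tau^k}{k!}\|F^{(k)}\|_{\lambda,w}^2. \tag{4}$$

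The *mean function* of a statistic is its expectation as a function of the parameter. If $f$ and $g$ have mean function $F$ in $\mathsf G_w$ and $\mathsf P_0$ respectively, then

$$E_{\mathcal N(\lambda,w)}|f|^2=\|F\|_{\lambda,w}^2,\qquad E_{\mathrm{Poisson}(\lambda)}|g|^2=\|F\|_{\lambda,\lambda}^2. \tag{5}$$

For $w,\lambda>0$, both correspondences are isometries from $L^2$ *onto* the entire functions of finite norm. These facts are classical [13]. They hold because the likelihood ratio of $\lambda+h$ to $\lambda$ equals $\sum_kh^kp_k/\sqrt{k!\,w^k}$. Here $(p_k)$ is the orthonormal Hermite basis, or the orthonormal Charlier basis with $w=\lambda$.

Every entire $F$ determines a unique sequence $g$ with $F(\lambda)=e^{-\lambda}\sum_jg(j)\lambda^j/j!$, namely

$$g(j)=\big[(1+d/d\lambda)^jF\big](0). \tag{6}$$

We call $g$ the *sequence of* $F$. The sequence of $F'$ is $\Delta g(j)=g(j+1)-g(j)$.

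## III. Theory

We treat Poisson noise first, then Poisson-Gaussian noise, and then variance stabilization. Inequality (2) follows from Theorems 1 and 2 and Lemma 1.

### A. Key Theorem for Poisson Noise

**Theorem 1.** *Let $0\le a<b$ and $w>0$. On $[a,b]$:*

1. *$\mathsf P_0\succeq\mathsf G_w$ if and only if $w\ge b$.*
2. *$\mathsf G_w\succeq\mathsf P_0$ if and only if $w\le a$.*

**Remarks on the Theorem and its Proof:**

1. The transfer replaces the monic Hermite polynomial of degree $k$ and variance $w$ by $y(y-1)\cdots(y-k+1)$. This single substitution is a contraction at every signal simultaneously.
2. The intervals may differ between measurements, and the map from signal to $\boldsymbol\lambda$ need not be linear.
3. The theorem cannot be obtained by simulating Gaussian data. An exact simulation would make the normal distribution function the mean function of a bounded sequence. Such mean functions have exponential type, and the normal distribution function does not.
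4. Discrete tasks such as support recovery are covered. Encode the possible answers as orthonormal vectors. A rule with error probability $p$ has risk $2p$, so rounding its transfer to the nearest answer errs with probability at most $4p$.
5. Divergences between arbitrary mixtures are ordered as well. Let a label $U\sim\mathrm{Bernoulli}(t)$ select between two priors with output densities $p_0,p_1$. Then $\mathrm{Var}\,E[U\mid\boldsymbol y]=t^2(1-t)^2K(t)$, where $K(t)=\int(p_1-p_0)^2/(tp_1+(1-t)p_0)$. Also $D(p_1\|p_0)=\int_0^1(1-t)K(t)\,dt$. In particular, the Poisson channel with peak mean $b$ is less noisy than the Gaussian channel of variance $b$.

### B. Key Theorem for Poisson-Gaussian Noise

**Theorem 2.** *Let $\sigma>0$, $0\le a<b$ and $w>0$. On $[a,b]$:*

1. *If $w\ge W_\sigma(b)$, then $\mathsf P_\sigma\succeq\mathsf G_w$.*
2. *If $\sigma\ge1$ and $\mathsf P_\sigma\succeq\mathsf G_w$, then $w\ge b+c\,\sigma^2\log^2(e+b/\sigma^2)$.*
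3. *$\mathsf G_w\succeq\mathsf P_\sigma$ if and only if $w\le a$.*

**Remarks on the Theorem and its Proof:**

1. We always have $W_\sigma(b)\le C(b+\sigma^2)$, and $W_\sigma(b)/b\to1$ as $\sigma^2/b\to0$.
2. One might expect to add $\sigma^2$ to both variances in Theorem 1, as the generalized Anscombe [6] and shifted Poisson [7] approximations suggest. Statements 2 and 3 show that this fails in both directions, however short the interval is. The value $b+\sigma^2$ may still be adequate for a particular estimand.
3. The logarithm comes from estimating $e^{-\lambda}$, the probability of a zero count. Read noise confuses zero with a count $j$, which is more likely by a factor $b^j/j!$. The worst $j$ is about $\frac12\sigma^2\log(b/\sigma^2)$.
4. Direct deconvolution of the read noise costs a factor exponential in $\sigma^2$ per measurement, whereas Lemma 1 needs a factor of exactly one. The proof applies deconvolution only to finite differences of order $\lceil\sigma^2\rceil$, where (4) absorbs the cost.

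### C. Theorem for Variance Stabilization Transforms

The purpose of a VST is to avoid dependence on the peak $b$. Its idealized output is $\mathcal N(2\sqrt{\lambda+d},1)$ for some offset $d\ge0$. Write $|\mathcal N(\theta,v)|$ for the law of the absolute value of a normal variable.

**Theorem 3.** *Let $\sigma\ge0$.*

1. *If $\mathsf P_\sigma\succeq\mathcal N(\mu(\lambda),1)$ on an interval of positive length, then $\mu$ is affine on it.*
2. *For $0<\eta\le1$ and $d=C\sigma^2\log^2(2/\eta)$, we have on all of $[0,\infty)$*
$$\mathsf P_\sigma\succeq\mathrm{Poisson}\Big(\frac{\lambda+d}{1+\eta}\Big)\qquad\text{and}\qquad\mathsf P_\sigma\succeq\big|\mathcal N\big(2\sqrt{\lambda+d},\,2+2\eta\big)\big|.$$
3. *If $\mathsf P_\sigma\succeq|\mathcal N(2\sqrt{\lambda+d},v)|$ on $[0,\infty)$ for some $d\ge0$, then $v\ge2$.*

**Remarks on the Theorem and its Proof:**

1. By statement 1, the idealized Anscombe model is too optimistic for some estimation problem, however much its variance is inflated.
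2. The first comparison in statement 2 is a rigorous form of the shifted Poisson approximation. Every risk bound for Poisson data with a known background yields one for Poisson-Gaussian data, with no restriction on dynamic range.

## IV. Results

### A. Poisson and Poisson-Gaussian CS

Let $\boldsymbol\Phi$ be as in (3), and let $\mathcal X$ be any class of non-negative signals with $\|\boldsymbol x\|_1=I$. Define the contrast and the relative read noise by

$$\kappa=\sup_{\boldsymbol x\in\mathcal X}\frac{\sqrt N\,\|\tilde{\boldsymbol\Phi}\boldsymbol x\|_\infty}{I}\le1,\qquad \varrho=\frac{N\sigma^2}{I}.$$

Put $\omega=2C_0\varrho\log^2(e+1/\varrho)$, with $\omega=0$ when $\sigma=0$. Let $\mathcal R_\sigma$ be the minimax risk for estimating $\boldsymbol x\in\mathcal X$ under (1). Let $\mathcal G(v)$ be the minimax risk in the standard CS model $\tilde{\boldsymbol\Phi}\boldsymbol x+\mathcal N(\mathbf 0,v\,\mathbf{Id})$.

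**Theorem 4.** *For all $N$, $m$, $I>0$ and $\sigma\ge0$:*

1. *$\mathcal G\big(2I(1-\kappa)\big)\le\mathcal R_\sigma\le\mathcal G\big(2I(1+\kappa+\omega)\big)$. The same holds for every other estimand, and for the Bayes risk of every prior on $\mathcal X$.*
2. *If $\mathcal X$ is star-shaped about one of its points, then*
$$(1-\kappa)\,\mathcal G(2I)\le\mathcal R_\sigma\le(1+\kappa+\omega)\,\mathcal G(2I).$$
3. *Suppose in addition that $\kappa\le\frac12$, that $\sigma\ge1$, and that $\tilde{\boldsymbol\Phi}$ preserves Euclidean distances on $\mathcal X$ within a factor two. Then*
$$c\,\mathcal G(I+N\sigma^2)\le\mathcal R_\sigma\le C\,\mathcal G(I+N\sigma^2).$$

**Observations and Comments:**

1. The contrast is small for typical image classes. Fix an orthonormal basis $\boldsymbol\Psi$ containing the constant vector, and let $\mathcal X$ consist of the $s$-sparse signals with entries at most $BI/m$. This class is star-shaped, and $\|\boldsymbol\Psi^T\boldsymbol x\|_1\le I\sqrt{Bs/m}$ on it. For random signs in (3) and $N\le m$, Hoeffding's inequality gives $\kappa\le C\sqrt{Bs\log m/m}$ with high probability. When this and $\varrho$ tend to zero, statement 2 gives $\mathcal R_\sigma\sim\mathcal G(2I)$ at every flux.
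2. Suppose $\tilde{\boldsymbol\Phi}\boldsymbol\Psi$ has restricted isometry constant $\delta_{2s}\le\frac12$. Then $\mathcal G(v)\le Cvs\log(em/s)$ for $s$-sparse signals [23], so statement 1 gives
$$\frac{\mathcal R_\sigma}{I^2}\le Cs\log\frac{em}s\,\Big(\frac1I+\frac{N\sigma^2}{I^2}\Big).$$
The squared bound for the convex estimator of [1] has at least $N$ in place of $s\log(em/s)$, and it assumes at least one expected photon per measurement.
3. Gaussian bounds for compressible, low-rank or total-variation classes can be inserted in the same way.

### B. Poisson Imaging without a Smoothness Threshold

Consider a Poisson process on $[0,1]^D$ with intensity $Tx(t)$. Fix any bounded estimand, and let $\mathcal R(T,\mathcal X)$ be its minimax risk over a class $\mathcal X$. Given a reference image $x_0$, let $\mathcal G_{x_0}(T,\mathcal X)$ be the minimax risk in the white noise model

$$dZ=x(t)\,dt+\sqrt{x_0(t)/T}\,dB.$$

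All images are measurable, with values in a fixed compact subinterval of $(0,\infty)$.

**Theorem 5.** *Let $0<\kappa<1$.*

1. *If $|x/x_0-1|\le\kappa$ for all $x\in\mathcal X$, then for every $T>0$,*
$$\mathcal G_{x_0}\Big(\frac T{1-\kappa},\mathcal X\Big)\le\mathcal R(T,\mathcal X)\le\mathcal G_{x_0}\Big(\frac T{1+\kappa},\mathcal X\Big).$$
2. *Let $\mathcal X$ be equicontinuous. Put $\mathcal X(x_0)=\{x\in\mathcal X:|x/x_0-1|\le\kappa\}$ and $\bar{\mathcal G}(T)=\sup_{x_0\in\mathcal X}\mathcal G_{x_0}(T,\mathcal X(x_0))$. Then*
$$\bar{\mathcal G}\Big(\frac T{1-\kappa}\Big)\le\mathcal R(T,\mathcal X)\le\bar{\mathcal G}\Big(\frac{1-\kappa}{1+\kappa}\,T\Big)+Ce^{-cT},$$
*where $c,C$ depend on $\mathcal X$, $\kappa$ and the bound on the estimand.*

In dimension one, equivalence with white noise in Le Cam's sense holds for Hölder smoothness above $1/2$ and fails at $1/2$ [9]–[12]. Theorem 5 covers every positive Hölder exponent in every dimension, including nonlinear functionals of $x$. In exchange, it concerns squared error, uses a locally fixed variance, and changes $T$ by a factor arbitrarily close to one.

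## V. Conclusion, Comparisons to Prior Art and Future Work

*Contributions:* Every squared-error problem under Poisson or Poisson-Gaussian noise with bounded means lies between two Gaussian problems. We have identified the best variances for this comparison, up to the constant $C_0$ when $\sigma\ge1$.

*Comparisons:* Table I summarizes the relation to earlier error bounds.

**Table I.** Scope of results for photon-limited estimation.

| Feature | This paper | [1] | [3], [4] | [9], [10], [12] |
|---|---|---|---|---|
| Signal model | Arbitrary | Compressible | Sparse, $\ell_q$ balls | Smoothness above $1/2$ |
| Read noise | Yes | Yes | No | No |
| Lower bounds | Yes | No | Yes | Yes |
| Leading constants | At low contrast and read noise | No | No | Asymptotically |
| Loss | Squared error, any estimand | $\ell_2$ | $\ell_2$ | Any bounded loss |

The identities (5) are the classical variance formulas for unbiased estimators in exponential families with quadratic variance [13]. The closest use of these expansions that we know is due to Kunisky [17]. He compares norms of likelihood ratios across such families against a fixed product null. Theorem 1 rests on the further observation that one estimator serves all parameter values, which gives arbitrary priors and minimax risks. The family $\mathsf P_\sigma$ is not an exponential family for $\sigma>0$, and Theorem 2 needs a different construction.

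The less noisy order is due to Körner and Marton [14]. Its $\chi^2$ characterization is in [15], and its behavior under products is in [16]. Teh and Polyanskiy [18] relate total variation distances between scalar Poisson mixtures and scalar Gaussian mixtures. Lou, Bresler and Pananjady [19] turn signed kernels into approximate simulations, with a variance inflation that grows with the required accuracy. Our transfers are never made positive, which is why no error accumulates. Gaussian surrogates for Poisson imaging are also studied in [20], through a stylized analysis and experiments.

The argument for statement 1 of Theorem 3 is the one that characterizes bounded composition operators on Fock space [21]. The passage from Poisson counts to an absolute normal variable is the classical representation of the noncentral $\chi^2$ law.

*Future Work:* Three questions remain open.

1. We have not shown that an efficient estimator has an efficiently computable transfer. Our bounds are statistical, whereas the estimators of [1], [4] are tractable.
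2. When read noise is not negligible, Theorem 4 determines the risk only up to absolute constants.
3. Our lower bound on $w-b$ is $(\frac14-o(1))\sigma^2\log^2(b/\sigma^2)$ as $b/\sigma^2\to\infty$. We do not know whether $\frac14$ is attained.

## VI. Proofs

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* It suffices to treat real $f$ and then work coordinatewise. On finite sums of products of bounded functions, use $\mathcal T_1\otimes\cdots\otimes\mathcal T_N$. This map preserves means. It is an $L^2$ contraction at each $\boldsymbol\lambda$, because a tensor product of Hilbert space contractions is a contraction.

Suppose $f_n\to f$ in $L^2(Q_{\boldsymbol\lambda})$ for all $\boldsymbol\lambda$ in some set. The images of the $f_n$ are then Cauchy in each corresponding $L^2(P_{\boldsymbol\lambda})$. A dominated family has the same null sets as a countable mixture of its members (Halmos–Savage). Hence one subsequence converges almost surely under all these laws, and its limit has the required properties.

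A bounded $f$ is the almost everywhere limit of uniformly bounded sums of products. So the map extends linearly to all bounded $f$. Applying the same step to the truncations of a general $f$ finishes the construction. Equal means and ordered second moments give ordered risks. ∎

*Lemma 2.* Let $\nu$ be a finitely supported signed measure on $J$. Let $\pi=(1-t)\delta_\lambda+t\pi'$, where $\pi'$ is uniform on the support of $\nu$. Write $p_\nu,q_\nu$ for the mixtures of the densities by $\nu$. For the prior $\pi$ and the estimand $d\nu/d\pi$, the hypothesis gives

$$\int\frac{q_\nu^2}{q_\pi}\le\int\frac{p_\nu^2}{p_\pi}\le\frac1{1-t}\int\frac{p_\nu^2}{p_\lambda}.$$

The last integral is finite for our families $P$. Letting $t\to0$ and using Fatou's lemma gives $\|q_\nu/q_\lambda\|_{L^2(Q_\lambda)}\le\|p_\nu/p_\lambda\|_{L^2(P_\lambda)}$.

For real $f$, the functional $p_\nu/p_\lambda\mapsto\int fq_\nu$ is therefore well defined and has norm at most $\|f\|_{L^2(Q_\lambda)}$. Let $\tilde f$ be its Riesz representative. For complex $f$, treat the real and imaginary parts separately. ∎

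### B. Proof of Theorem 1

Let $w\ge b$, and let $f$ be bounded with mean function $F$ in $\mathsf G_w$. Define $\mathcal Tf$ to be the sequence $g$ of $F$. For $0<\lambda\le b$,

$$\|F\|_{\lambda,\lambda}^2\le\|F\|_{\lambda,w}^2=E_{\mathcal N(\lambda,w)}f^2.$$

By (5), some element of $L^2(\mathrm{Poisson}(\lambda))$ has mean function $F$ and norm $\|F\|_{\lambda,\lambda}$. By the uniqueness in (6), this element is $g$, whatever $\lambda$ is. At $\lambda=0$ we have $g(0)=F(0)$, and the inequality is immediate. So $\mathcal T$ is a transfer.

Now let $w\le a$, and let $g$ be bounded with mean function $F$ in $\mathsf P_0$. For $\lambda\ge a$ we have $\|F\|_{\lambda,w}\le\|F\|_{\lambda,\lambda}$. So some $f_\lambda\in L^2(\mathcal N(\lambda,w))$ has mean function $F$ on $\mathbb R$ and no larger norm than $g$. By uniqueness of the two-sided Laplace transform, all the $f_\lambda$ agree almost everywhere. This defines the reverse transfer.

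For necessity, fix a positive $\lambda\in[a,b]$ and apply Lemma 2 to the observation minus $\lambda$. By (5), a statistic with mean function $\lambda'\mapsto\lambda'-\lambda$ has squared norm $w$ in the Gaussian model and $\lambda$ in the Poisson model. Thus $\lambda\le w$ in statement 1, and $w\le\lambda$ in statement 2. ∎

### C. Proof of Theorem 2

Throughout, $X\sim\mathrm{Poisson}(\lambda)$ and $\xi\sim\mathcal N(0,\sigma^2)$ are independent, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. We first bound the cost of shifting a count.

**Lemma 3.** *Let $h$ be the sequence of an entire function $H$, extended by zero to the negative integers. Let $\tau>0$ and $L=1+\log(1+\lambda/\tau)$. For every integer $l$,*

$$E\,h(X+l)^2\le e^{8l^2L^2/\tau}\,\|H\|_{\lambda,\lambda+\tau}^2.$$

*Proof.* For $l\ge0$, write $h(X+l)=\sum_k\binom lk\Delta^kh(X)$. Since $\binom lk^2k!\le l^{2k}/k!$, the Cauchy–Schwarz inequality with (4) and (5) gives the bound $e^{l^2/\tau}\|H\|^2_{\lambda,\lambda+\tau}$.

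For a backward shift by $l\ge1$, condition on the $l$-th arrival time of a unit-rate Poisson process:

$$E\,h(X-l)^2=\int_0^\lambda\frac{t^{l-1}e^{-t}}{(l-1)!}\,\|H\|_{\lambda-t,\lambda-t}^2\,dt.$$

Taylor's formula and Cauchy–Schwarz give

$$H^{(j)}(\lambda-t)^2\le e^{t^2/(\tau+t)}\,\|H^{(j)}\|^2_{\lambda,\tau+t}.$$

Sum this with weights $(\lambda-t)^j/j!$ and use (4). The result is $\|H\|^2_{\lambda-t,\lambda-t}\le e^{t^2/(\tau+t)}\|H\|^2_{\lambda,\lambda+\tau}$.

Substitute $v=t-t^2/(\tau+t)=\tau t/(\tau+t)$. Then $t=v(1+t/\tau)$ and $dt=(1+t/\tau)^2dv$, so it remains to bound

$$\int_0^{\tau\lambda/(\tau+\lambda)}\frac{v^{l-1}e^{-v}}{(l-1)!}\,(1+t/\tau)^{l+1}\,dv. \tag{7}$$

With $r=t/\tau$ we have

$$\log(1+r)=\frac r{1+r}\Big(\log(1+r)+\frac{\log(1+r)}r\Big)\le\frac v\tau L\le L.$$

Put $\theta=2lL/\tau$. If $\theta\le\frac12$, then (7) is at most $(1-\theta)^{-l}\le e^{2l\theta}=e^{4l^2L/\tau}$. Otherwise it is at most $e^{2lL}\le e^{4lL\theta}=e^{8l^2L^2/\tau}$. ∎

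The next lemma is the main step.

**Lemma 4.** *There is a linear rule $F\mapsto\tilde g$, depending only on $\sigma$, with the following property. If $F$ is entire, real on $\mathbb R$, and $\|F\|_{\lambda,W_\sigma(\lambda)}<\infty$ for a given $\lambda\ge0$, then*

$$E\,\tilde g(X+\xi)=F(\lambda),\qquad E\,\tilde g(X+\xi)^2\le\|F\|^2_{\lambda,W_\sigma(\lambda)}.$$

*Proof.* Let $M=\lceil\sigma^2\rceil$. Factors $e^{C\sigma^2}$ will be absorbed into $C^M$.

**Step 1: polynomials.** Define $A_k$ by

$$\sum_{k\ge0}A_k(t)\zeta^k=\exp\big(t\ell-\sigma^2\ell^2/2\big),\qquad\ell=\log(1+\zeta).$$

Then $A_0=1$, $EA_k(\xi)=0$ for $k\ge1$, and $A_k(t)=A_k(t-1)+A_{k-1}(t-1)$.

On a circle $|\zeta|=r\le\frac12$ we have $|\ell|\le2r$. At $t=\xi$ the generating function has squared $L^2$ norm $e^{\sigma^2|\ell|^2}$. Cauchy's formula with $r=\sqrt k/(2\sigma)$ therefore gives

$$EA_k(\xi)^2\le(4e\sigma^2/k)^k\le(4e\sigma^2)^k/k!\qquad(1\le k<M). \tag{8}$$

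Put $A(t)=A_{M-1}(t-\frac12)$. Cauchy's formula with $r=\frac12$ gives $|A(t)|\le C^Me^{|t|}$.

**Step 2: deconvolution on the integers.** Let

$$\psi(t)=\frac{\sqrt2}{2\pi}\,e^{-t^2/(2\sigma^2)}\int_{-\pi}^{\pi}e^{\sigma^2u^2+2iut}\,du.$$

A Gaussian integral gives $E\psi(x+\xi)=e^{-x^2/(4\sigma^2)}\sin(\pi x)/(\pi x)$. Also $|\psi(t)|\le C^Me^{-t^2/(2\sigma^2)}$. Hence, for integers $l$,

$$E\psi(l+\xi)=\mathbf 1_{l=0},\qquad\|\psi(l+\xi)\|_2\le C^Me^{-l^2/(6\sigma^2)}. \tag{9}$$

**Step 3: an unbiased cutoff.** Let $n,n'$ range over $\mathbb Z+\frac12$. Comparison with an integral gives $\sum_ne^{-n^2/(64\sigma^2)}\le C\sigma$ for every $\sigma>0$. Define

$$D_n=A(n+\xi)\big(\mathbf 1_{n+\xi>0}-\mathbf 1_{n>0}\big),\qquad\beta_n=ED_n.$$

If $D_n\ne0$, then $|\xi|\ge|n|$ and $|n+\xi|\le|\xi|$. So

$$|\beta_n|\le\|D_n\|_2\le C^M\big(Ee^{4|\xi|}\big)^{1/4}P(|\xi|\ge|n|)^{1/4}\le C^Me^{-n^2/(8\sigma^2)}.$$

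Set

$$R(t)=A(t)\mathbf 1_{t>0}-\sum_{n'}\beta_{n'}\psi(t-n'),\qquad U_n=R(n+\xi)-A(n+\xi)\mathbf 1_{n>0}.$$

Then $U_n=D_n-\sum_{n'}\beta_{n'}\psi(n-n'+\xi)$. From (9) and $n'^2+(n-n')^2\ge n^2/2$ we obtain

$$EU_n=0,\qquad\|U_n\|_2\le C^Me^{-n^2/(32\sigma^2)}. \tag{10}$$

**Step 4: the estimator.** Let $g$ be the sequence of $F$. Let $h=\Delta^Mg$, extended by zero to the negative integers. For integers $x\ge0$ put

$$\Pi_x(y)=\sum_{k<M}\Delta^kg(x)\,A_k(y-x).$$

The recursion in Step 1 gives $\Pi_{x+1}(y)-\Pi_x(y)=h(x)A(y-x-\frac12)$. Define

$$\tilde g(y)=\Pi_0(y)+\sum_{j\ge0}h(j)\,R\big(y-j-\tfrac12\big).$$

This rule is linear and does not involve $\lambda$. Telescoping from $\Pi_0$ to $\Pi_X$ and writing $j=X+l$ gives

$$\tilde g(X+\xi)=g(X)+S_1+S_2,$$

where

$$S_1=\sum_{k=1}^{M-1}\Delta^kg(X)\,A_k(\xi),\qquad S_2=\sum_{l\in\mathbb Z}h(X+l)\,U_{-l-1/2}.$$

Step 5 shows that the series for $S_2$ converges absolutely in $L^2$, so the series for $\tilde g$ converges almost everywhere. Both $S_1$ and $S_2$ have conditional mean zero given $X$. Thus $\tilde g(X+\xi)$ has mean $F(\lambda)$, and $S_1+S_2$ is orthogonal to $g(X)$.

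**Step 5: the second moment.** Let $\tau=C_1\sigma^2\log^2(e+\lambda/\sigma^2)$, where $C_1\ge4096$ is fixed below. Put

$$V_k=E(\Delta^kg(X))^2=\|F^{(k)}\|^2_{\lambda,\lambda},\qquad\Sigma=\sum_{k\ge1}\frac{(2\tau)^k}{k!}V_k.$$

By (8) and Cauchy–Schwarz with weights $2^{-k}$,

$$\|S_1\|_2^2\le\sum_{k\ge1}\frac{(8e\sigma^2)^k}{k!}V_k\le\Sigma.$$

In Lemma 3 we have $L\le2\log(e+\lambda/\sigma^2)$. For $n=-l-\frac12$ we have $|l|\le2|n|$, so $4l^2L^2/\tau\le n^2/(64\sigma^2)$. Independence, Lemma 3 and (10) give

$$\|S_2\|_2\le\sum_l\|h(X+l)\|_2\,\|U_{-l-1/2}\|_2\le C_2^M\sigma\,\|F^{(M)}\|_{\lambda,\lambda+\tau},$$

where $C_2$ does not depend on $C_1$. By (4) and $k!/(k-M)!\le M!\,2^k$,

$$\|F^{(M)}\|^2_{\lambda,\lambda+\tau}=\sum_{k\ge M}\frac{\tau^{k-M}}{(k-M)!}V_k\le\frac{M!}{\tau^M}\,\Sigma.$$

Consider the resulting factor $C_2^{2M}\sigma^2M!/\tau^M$. If $\sigma\le1$, then $M=1$ and the factor is at most $C_2^2/C_1$. If $\sigma>1$, then $M\le2\sigma^2$ and $\sigma^2\le2^M$, so it is at most $(4C_2^2/C_1)^M$. Taking $C_1\ge4C_2^2$ gives $\|S_2\|_2^2\le\Sigma$ in both cases. Therefore

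$$E\,\tilde g(X+\xi)^2\le V_0+4\Sigma\le\sum_{k\ge0}\frac{(8\tau)^k}{k!}V_k=\|F\|^2_{\lambda,\lambda+8\tau}.$$

This proves the lemma with $C_0=8C_1$. The hypothesis on $F$ makes all the sums above finite. ∎

*Statement 1.* Let $f$ be bounded with mean function $F$ in $\mathsf G_w$. Since $W_\sigma$ is increasing, (5) gives $\|F\|^2_{\lambda,W_\sigma(\lambda)}\le E_{\mathcal N(\lambda,w)}f^2$ for all $\lambda\le b$. Lemma 4 provides the transfer.

*Statement 2.* We apply Lemma 2 twice at $\lambda=b$. If $\tilde f(X+\xi)$ is square integrable, then $x\mapsto E\tilde f(x+\xi)$ lies in $L^2(\mathrm{Poisson}(b))$. So the mean function of $\tilde f$ is entire, and it is determined by its values on $[a,b]$.

First take $f(z)=z-b$. Then $E\tilde f^2\le w$, and differentiating the mean function gives $E[\tilde f\cdot(X/b-1)]=1$. Let $p_b$ be the density of $Y=X+\xi$. The two variables

$$X/b-1\qquad\text{and}\qquad e^{\xi/\sigma^2-1/(2\sigma^2)}-1$$

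both have conditional mean $p_b(Y-1)/p_b(Y)-1$ given $Y$. So $\tilde f(Y)$ has inner product one with each. They are orthogonal, with variances $1/b$ and $e^{1/\sigma^2}-1\le2/\sigma^2$. Bessel's inequality gives

$$w\ge b+\sigma^2/2. \tag{11}$$

Next take $f(z)=e^{b-z-w/2}$. It has mean function $\lambda'\mapsto e^{b-\lambda'}$ and squared norm $e^w$. Evaluating the mean function of $\tilde f$ at zero gives $E\tilde f(\xi)=e^b$.

Let $\varphi$ be the density of $\xi$. For every integer $j\ge1$ we have $p_b(y)\ge e^{-b}(b/j)^j\varphi(y-j)$. By Cauchy–Schwarz,

$$e^{2b}\le e^w\int\frac{\varphi^2}{p_b}\le e^{w+b}\,(j/b)^j\,e^{j^2/\sigma^2}.$$

Hence $w-b\ge j\log(b/j)-j^2/\sigma^2$. For $u=\log(b/\sigma^2)\ge2$, the choice $j=\lceil\sigma^2u/2\rceil$ gives

$$w-b\ge\sigma^2\big(u^2/4-Cu\log u\big).$$

This proves the claim when $u$ exceeds an absolute constant. Otherwise (11) proves it.

*Statement 3.* If $w\le a$, average a bounded statistic over $\xi$ and apply Theorem 1.

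Conversely, fix $\lambda\in(a,b)$ and $\zeta>0$, and put $\ell=\log(1+\zeta)$. In $\mathsf P_\sigma$, the statistic $\exp(y\ell-\sigma^2\ell^2/2-\lambda\zeta)$ has mean function $\lambda'\mapsto e^{\zeta(\lambda'-\lambda)}$ and squared norm $e^{\lambda\zeta^2+\sigma^2\ell^2}$ at $\lambda$. By (5), a statistic of $\mathsf G_w$ with this mean function has squared norm $e^{w\zeta^2}$. Lemma 2 gives $w\le\lambda+\sigma^2\ell^2/\zeta^2$. Let $\zeta\to\infty$ and then $\lambda\to a$. ∎

### D. Proof of Theorem 3

Removing read noise cannot increase a Bayes risk. In statements 1 and 3 we may therefore apply Lemma 2 with $P=\mathsf P_0$.

*Statement 1.* Fix an interior point $\lambda$, and put $u(h)=\mu(\lambda+h)-\mu(\lambda)$. Lemma 2 with $f(z)=z-\mu(\lambda)$ shows that $u$ extends to an entire function.

Now take $f(z)=\exp(\zeta(z-\mu(\lambda))-\zeta^2/2)$ with $\zeta$ complex. Its mean function is $F(\lambda+h)=e^{\zeta u(h)}$, and Lemma 2 gives $\|F\|^2_{\lambda,\lambda}\le e^{|\zeta|^2}$. By Taylor's formula and Cauchy–Schwarz,

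$$|e^{\zeta u(h)}|\le e^{|\zeta|^2/2+|h|^2/(2\lambda)}\qquad(h\in\mathbb C).$$

Choosing $\zeta=\overline{u(h)}$ gives $|u(h)|\le|h|/\sqrt\lambda$. By Liouville's theorem, $u$ is linear.

*Statement 2.* For $r\ge0$ we have $\log(e+r)\le\log(1/\eta)+\log(e+\eta r)$. Hence

$$C_0\log^2(e+r)\le\eta r+C\log^2(2/\eta).$$

It follows that $W_\sigma(\lambda)\le(1+\eta)(\lambda+d)$ for all $\lambda\ge0$.

Put $\gamma=(\lambda+d)/(1+\eta)$. Consider a bounded statistic of $\mathrm{Poisson}(\gamma)$, and let $F$ be its mean as a function of $\lambda$. By (5) and the chain rule, its second moment is $\|F\|^2_{\lambda,(1+\eta)(\lambda+d)}$. Lemma 4, or (5) and (6) when $\sigma=0$, gives the first transfer.

If $K\sim\mathrm{Poisson}(\gamma)$, a $\chi^2$ variable with $2K+1$ degrees of freedom is distributed as the square of $\mathcal N(\sqrt{2\gamma},1)$. Its square root, multiplied by $\sqrt{2+2\eta}$, has law $|\mathcal N(2\sqrt{\lambda+d},2+2\eta)|$. Averaging a bounded statistic over this randomization and then applying the first transfer gives the second.

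*Statement 3.* Let $Q_\lambda=|\mathcal N(2\sqrt{\lambda+d},v)|$, and apply Lemma 2 to the indicator of $[0,1]$ at some $\lambda\ge1$. Equality of means at zero gives $\tilde f(0)=Q_0[0,1]>0$. Therefore

$$e^{-\lambda}\,Q_0[0,1]^2\le E_\lambda\tilde f^2\le Q_\lambda[0,1]\le e^{-(2\sqrt\lambda-1)^2/(2v)}.$$

Letting $\lambda\to\infty$ gives $v\ge2$. ∎

### E. Proof of Theorem 4

*Statement 1.* By (3), every $\lambda_i$ lies between $(1-\kappa)I/(2N)$ and $(1+\kappa)I/(2N)\le I/N$. Observing $\boldsymbol\lambda$ in Gaussian noise of variance $w$ is equivalent to observing $\tilde{\boldsymbol\Phi}\boldsymbol x$ in noise of variance $4Nw$. Now apply (2). When $\kappa=1$, the lower bound refers to noiseless data and is trivial.

*Statement 2.* Shrinking a star-shaped class towards its center keeps it inside itself. Rescaling therefore gives

$$\mathcal G(tv)\le t\,\mathcal G(v)\qquad(t\ge1). \tag{12}$$

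Combine this with statement 1.

*Statement 3.* The upper bound follows from statement 1, (12) and $\omega\le C(1+\varrho)$. Statement 1 also gives $\mathcal R_\sigma\ge\mathcal G(I)$. By (12), it remains to prove $\mathcal R_\sigma\ge c\,\mathcal G(4N\sigma^2)$.

Projecting an estimate onto the closure of the class at most doubles its error. Since $\tilde{\boldsymbol\Phi}$ preserves distances within a factor two, the minimax risks for $\boldsymbol x$ and for $2\sqrt N\boldsymbol\lambda$ agree up to absolute factors in either model. So we may take $\boldsymbol\lambda$ as the estimand.

We first show that

$$D(\mathsf P_{\sigma,\lambda}\,\|\,\mathsf P_{\sigma,\lambda'})\le3h^2/\sigma^2,\qquad h=|\lambda-\lambda'|. \tag{13}$$

By data processing, it suffices to compare $\xi$ with $K+\xi$ in either order, where $K\sim\mathrm{Poisson}(h)$. We use convexity of the divergence.

- The values $K=j\ge2$ contribute at most $E[K^2\mathbf 1_{K\ge2}]/(2\sigma^2)\le h^2/\sigma^2$.
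- Given $K\le1$, the count is Bernoulli with parameter $q=h/(1+h)$. The $\chi^2$ divergence in either order is then at most $q^2(e^{1/\sigma^2}-1)/(1-q)\le2h^2/\sigma^2$.

This proves (13).

Fix a finitely supported prior. Let $\boldsymbol Z_t=t\boldsymbol\lambda+\boldsymbol B_t$, where $\boldsymbol B$ is an independent Brownian motion. Let $\mathsf m(t)$ and $\mathsf r(t)$ be the Bayes and minimax risks for $\boldsymbol\lambda$ given $\boldsymbol Z_t$. Let $\mathsf m_y$ be the Bayes risk given $\boldsymbol y$, and write $\mathsf I$ for mutual information.

Applying (13) with $\boldsymbol\lambda'=E[\boldsymbol\lambda\mid\boldsymbol Z_t]$ gives $\mathsf I(\boldsymbol\lambda;\boldsymbol y\mid\boldsymbol Z_t)\le3\mathsf m(t)/\sigma^2$. The identity $\frac d{dt}\mathsf I(\boldsymbol\lambda;\boldsymbol Z_t)=\mathsf m(t)/2$ of [22] also holds conditionally on $\boldsymbol y$. Hence

$$\frac t2\mathsf m(2t)\le\mathsf I(\boldsymbol\lambda;\boldsymbol Z_{2t}\mid\boldsymbol Z_t)\le\mathsf I(\boldsymbol\lambda;\boldsymbol y\mid\boldsymbol Z_t)+\mathsf I(\boldsymbol\lambda;\boldsymbol Z_{2t}\mid\boldsymbol Z_t,\boldsymbol y)\le\frac{3\mathsf m(t)}{\sigma^2}+\frac t2\mathsf m_y.$$

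As in (12), $\mathsf m(t)\le\mathsf r(t)\le2\mathsf r(2t)$. With $t=24/\sigma^2$ we get $\mathsf m_y\ge\mathsf m(2t)-\mathsf r(2t)/2$. Taking the supremum over priors shows that the minimax risk under (1) is at least

$$\tfrac12\,\mathsf r(48/\sigma^2)\ge\tfrac1{96}\,\mathsf r(1/\sigma^2).$$

Finally, $\mathsf r(1/\sigma^2)$ is the risk under Gaussian noise of variance $\sigma^2$ on $\boldsymbol\lambda$. This corresponds to variance $4N\sigma^2$ on $\tilde{\boldsymbol\Phi}\boldsymbol x$, as required. ∎

### F. Proof of Theorem 5

*Statement 1.* Partition the cube into dyadic cells. The count in a cell $S$ has mean $T\int_Sx$, which lies between $(1-\kappa)T\int_Sx_0$ and $(1+\kappa)T\int_Sx_0$. At exposure $T/(1\pm\kappa)$, the variable $TZ(S)$ is Gaussian with the same mean and variance $(1\pm\kappa)T\int_Sx_0$.

For any finitely supported prior, Theorem 1 and Lemma 1 order the three Bayes risks based on this partition. As the partition is refined, the cell data generate the full observations. The Bayes risks therefore converge, by martingale convergence. Take the supremum over priors.

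*Statement 2.* The lower bound follows by restricting to $\mathcal X(x_0)$ and applying statement 1.

For the upper bound, thin the process into independent parts with exposures $\kappa T$ and $(1-\kappa)T$. By equicontinuity and Poisson tail bounds, a histogram of the first part on a fixed, sufficiently fine grid achieves any prescribed uniform accuracy, except with probability $Ce^{-cT}$.

By the Arzelà–Ascoli theorem, $\mathcal X$ has finite nets in the uniform norm. Let $\hat x_0$ be the point of a sufficiently fine net that is nearest to the histogram. The images are bounded below, so $x\in\mathcal X(\hat x_0)$ except with probability $Ce^{-cT}$.

Apply to the second part a minimax estimator for $\mathcal X(\hat x_0)$, with values in a ball containing the range of the estimand. On the event $x\in\mathcal X(\hat x_0)$, statement 1 bounds its conditional risk by $\bar{\mathcal G}\big((1-\kappa)T/(1+\kappa)\big)$. The remaining event contributes at most $Ce^{-cT}$. ∎
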